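\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}[lemma]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dam}{\mathrm{dam}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rd}[1]{\left\lfloor #1\right\rfloor}

\title{Cyber attacks on a partially known layered-security system\\
and the finite-horizon branching bandit problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agnarsson, Greenlaw, and Kantabutra modeled a layered-security system as a
weighted rooted tree that the attacker knows completely. They asked what
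happens when the attacker has only a partial description, or can be locked
out. We give three results on these questions. In our model every accessible
container has a known type. The type fixes an integer penetration cost and the
distribution of the prize and of the containers found inside. Outcomes are
independent, and the budget $B$ must be respected on every run. This is the
{\em finite-horizon branching bandit problem}. First, for $0<\epsilon\le 1$ we
give a deterministic attack that spends at most $(1+\epsilon)B$ and obtains at
least a $1/C(\epsilon)$ fraction of the expected prize of the best adaptive
attack with budget $B$. The factor
$C(\epsilon)=\exp(O(\epsilon^{-3}\log^2(2/\epsilon)))$ is large, but it does not
depend on the system. The same guarantee holds for the probability of reaching
a game-over component, however small that probability is. The running time is
polynomial in the input size, $B$, and $1/\epsilon$, and the dependence on $B$
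disappears on explicitly given trees. Second, the guarantee extends to intrusion
detection, provided that our attack faces detection rates smaller by a factor
$1-\epsilon$. Third, in the absence of detection, a budget of
$O(B\log(1/\zeta))$ suffices for a $1-\zeta$ fraction of the optimum, for
$0<\zeta\le1/2$.
\end{abstract}

{\bf Keywords:} cyber security, layered security, partial information,
intrusion detection, branching bandits, finite horizon, approximation
algorithm, resource augmentation.

\section{Introduction}
\label{sec:intro}

A system built on defense-in-depth keeps its assets behind several layers of
protection. Agnarsson, Greenlaw, and Kantabutra~\cite{agk} described such a
system as a rooted tree of containers, each with a penetration cost and a prize.
An attack is then a rooted subtree whose cost is within a budget $B$, and
finding the best one is the tree knapsack problem~\cite{johnson-niemi}. They
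showed that an attacker who may spend $(1+\epsilon)B$ can match the optimum in
polynomial time.

Those authors pointed out that a real attacker does not know the tree. The last
two of their open questions ask for versions of the model in which an attempt
may lock the attacker out or raise a penetration cost, and in which the attacker
has only a partial description of the system. Such an attacker learns about an
inner layer by breaking the outer one, and has to decide after each attempt
where to spend the rest of the budget. If the partial description is a
probability distribution, the resulting process is a {\em branching bandit}:
playing an arm yields a reward and replaces the arm by a random set of new arms.

Branching bandits are well understood when there is no budget.
Weiss~\cite{weiss} and Keller and Oldale~\cite{keller-oldale} showed that an
index policy is optimal for discounted rewards. Choo et al.~\cite{choo} computed
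these indices for the exploration of a forest, and studied fixed budgets
experimentally. Boodaghians et al.~\cite{boodaghians} solved Pandora's problem
on a tree, where costs are subtracted from the reward. They also gave
approximations under knapsack constraints, for trees whose shape does not depend
on the outcomes.

With a hard budget, constant-factor approximations are known when arms do not
branch. Dean, Goemans, and Vondr\'ak~\cite{dgv} treated the stochastic knapsack
problem. Guha and Munagala~\cite{guha-munagala} and Goel, Khanna, and
Null~\cite{gkn} treated Bayesian bandits, and Gupta et al.~\cite{gkmr} and
Ma~\cite{ma} treated general Markovian arms. On trees, the closest work is that
of Anagnostopoulos et al.~\cite{acll}, continued by Cohen~\cite{cohen}.
In~\cite{acll} a constant factor is obtained on $n$-vertex trees with random
edge costs, using $O(\log nR)$ times the budget, where $R$ is the largest
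reward. There an attempt cannot be abandoned and reveals nothing about the rest
of the tree, so neither that model nor ours contains the other.

This paper gives a constant-factor approximation for branching bandits with a
hard budget, using only $1+\epsilon$ times the budget. The factor depends on
$\epsilon$ alone. In particular, it does not depend on the depth, the number of
types, or the probabilities. We know of no earlier efficient algorithm with such
a factor, even one that may use an arbitrary constant multiple of the budget.
The algorithm also computes an upper bound on what {\em any\/} attacker with
budget $B$ can achieve, which a defender can use as a certificate.

The difficulty is that success probabilities multiply along a path, so a
constant loss in each layer becomes an exponential loss overall. Our attack does
incur a loss each time it revises its plan. We show, however, that whenever its
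estimate of the attainable prize is very sensitive to the remaining budget, some
attempt makes that estimate {\em grow\/} at a corresponding rate. The extra
$\epsilon B$ buys enough growth to repay all but a bounded part of the losses.

We borrow three tools. Retirement functions are due to Whittle~\cite{whittle},
and the bound that combines them (Lemma~\ref{lmm:whittle}) is due to Whittle and
to Brown and Smith~\cite{brown-smith}. Reading such a function as a random
variable follows Weber~\cite{weber} and Chawla et al.~\cite{chawla}. Comparing
two of them after rescaling is the local approximation of Scully and
Doval~\cite{scully-doval}. The new ingredients are the recursion of
Section~\ref{sec:recursion}, the growth lemma of Section~\ref{sec:growth}, and
the attack that uses them.

Section~\ref{sec:model} defines the model. Section~\ref{sec:hard} shows that two
usual relaxations fail, and puts the model in a standard form.
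Section~\ref{sec:bound} constructs the upper bound, Section~\ref{sec:growth}
shows how to choose a container, and Section~\ref{sec:attack} gives the attack
and the main theorem. Section~\ref{sec:summary} lists open questions. The
results are collected in Table~\ref{tab:summary}.

\begin{table}[htb]
\begin{center}
\small
\begin{tabular}{|l||c|c|c|c|}
\hline
{\bf System} & {\bf Budget used} & {\bf Fraction} & {\bf Time} & {\bf Where}\\
\hline
fully known tree & $(1+\epsilon)B$ & $1$ & poly. & \cite{agk}\\
partially known & $(1+\epsilon)B$ & $1/C(\epsilon)$ & pseudo-poly. &
Thm.~\ref{thm:main}\\
partially known, explicit tree & $(1+\epsilon)B$ & $1/C(\epsilon/3)$ & poly. &
Cor.~\ref{cor:tree}\\
partially known, no detection & $O(B\log(1/\zeta))$ & $1-\zeta$ & pseudo-poly. &
Cor.~\ref{cor:boost}\\
\hline
\end{tabular}
\end{center}
\caption{Fractions of the optimum for budget $B$. If the system has intrusion
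detection, then in the second and third rows our attack faces detection rates
multiplied by $1-\epsilon$.}
\label{tab:summary}
\end{table}

\section{Model for Partially Known Systems}
\label{sec:model}

\subsection{Basic Setup}

The attacker sees only the outside of the containers that are currently
accessible. What can be seen of a container, such as the product and version of
a firewall, is its {\em type}. The type tells the attacker what an attempt
costs, how likely the attempt is to be noticed, and what it is likely to
uncover.

\subsection{Definition of the Model}

\begin{definition}
\label{def:model}
A {\em partially known model} $\mathcal{M}$ consists of the following data, in
which all finite numbers are rational and all lists are written out in full.
\begin{enumerate}
\item A finite set of {\em types}, and a list $S_0$ of the types of the
outermost containers.
\item For each type $u$, a {\em penetration cost} $c(u)>0$ and an
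{\em evasion probability} $\sigma(u)\in(0,1]$.
\item For each type $u$, a finite distribution of {\em outcomes} $(p_u,N_u)$,
where $p_u\ge0$ is a {\em prize} and $N_u$ is a list of types.
\item A {\em budget} $B>0$ and a {\em game-over threshold} $G\in(0,\infty]$.
\end{enumerate}
\end{definition}

Initially the containers of $S_0$ are accessible. An {\em attempt\/} on an
accessible container of type $u$ costs $c(u)$ and draws an outcome,
independently of the past. The attacker collects $p_u$, and the container is
replaced by new accessible containers with the types in $N_u$. Independently of
everything else, the attempt is detected with probability $1-\sigma(u)$. A
detected attacker forfeits everything.

\begin{definition}
\label{def:attack}
An {\em attack} $\pi$ is a rule that, given the outcomes so far, either stops or
selects the next attempt. Its {\em cost} is the largest total that it can spend.
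On a given run, with detection ignored, let $p(\pi)$ be the sum of the prizes and
let $\sigma(\pi)$ be the product of the evasion probabilities of the attempts.
For $0\le x\le1$ put
\[
\dam_x(\pi)=\E\left[\sigma(\pi)^x\min(p(\pi),G)\right].
\]
\end{definition}

Thus $\dam_1(\pi)$ is the expected {\em damage\/} done by $\pi$, and
$\dam_x(\pi)$ is the expected damage when every {\em detection rate\/}
$-\ln\sigma(u)$ is multiplied by $x$. If there is no detection, that is, if
$\sigma\equiv1$, then $x$ plays no role.

{\sc Remarks:} (i) The model of~\cite{agk}, with positive costs and nonnegative
prizes, is the case of one type per vertex, deterministic outcomes, and no
detection. (ii) The outcome $(0,\emptyset)$ locks the attacker out of a container
and of everything in it. An outcome that leaves a more expensive copy of the
container raises its penetration cost. An unknown cost that is paid in
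installments is a chain of types. (iii) Types may recur, so the tree being
explored may be infinite. (iv) With $\sigma\equiv1$ and $G=\infty$ we have the
finite-horizon branching bandit problem with nonnegative rewards. If $G=1$ and
all prizes are $0$ or $1$, the damage is the probability of acquiring a game-over
component without being detected.

\subsection{The Cyber-Attack Problem}

\begin{problem}
\label{prob:main}
{\sc Given:} A partially known model $\mathcal{M}$. Find an attack $\pi$ of cost
at most $B$ that maximizes $\dam_1(\pi)$.
\end{problem}

We write $\OPT(B)$ for the maximum. Randomization does not increase it, since a
randomized attack is a mixture of deterministic ones.

\subsection{Some Limitations of the Model}

The distributions are known, and an outcome says nothing about containers outside
the one attempted. The cost of each attempt is known before it is made. For
general prizes we maximize the expectation of $\min(p(\pi),G)$, which differs from
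the probability that $p(\pi)\ge G$. Finally, our constants are far too large for
practical use, and we have not tried to reduce them.

\section{Cyber Attacks with a Hard Budget}
\label{sec:hard}

\subsection{Two Relaxations That Fail}

Problem~\ref{prob:main} contains the knapsack problem~\cite{agk}, so it is
NP-hard. It is natural to relax the budget, either by imposing it only in
expectation or by replacing it with a discount of $1-1/B$ per unit of cost.

Consider a system with $L$ types, unit costs, no detection, $G=1$, and an integer
budget $B\ge L\ge2$. There are $B$ outermost containers, all of type $1$. Every
attempt succeeds with probability $1/(2B)$ and otherwise yields nothing. A
success on type $i<L$ uncovers $B$ containers of type $i+1$, and a success on
type $L$ yields the prize $1$. Since $L$ successes are needed, for every positive
integer $K$ we have
\[
0<\OPT(KB)\le\binom{KB}{L}(2B)^{-L}\le\frac{(K/2)^L}{L!}.
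\]
Now let an attacker try the $B$ containers of the current layer in turn, move
inward at the first success, and give up if all of them fail. Each layer is
passed with probability between $1/4$ and $1/2$. The expected cost is therefore
at most $2B$ and the damage is at least $4^{-L}$. Launching this attack with
probability $1/2$ brings the expected cost down to at most $B$. Also, since
$(1-1/B)^B\ge1/4$, its discounted value is at least $16^{-L}$. Both relaxations
thus exceed $\OPT(KB)$ by a factor of at least $L!/(8K)^L$, and we have the
following.

\begin{observation}
For every constant $K$, both the optimum with expected cost at most $B$ and the
optimum with discount $1-1/B$ can exceed $\OPT(KB)$ by an arbitrarily large
factor.
\end{observation}

\subsection{A Standard Form}
\label{sec:standard}

Let the costs and the budget be integers, fix $0<\epsilon\le1$, and put
\[
m=\lceil22/\epsilon\rceil,\qquad \eta=1/m.
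\]
Let $\Delta$ be two more than the length of the longest list in the model.

Discard the containers that cost more than $B$, and let $j$ be the least positive
integer with $jB\ge\max(m^3,\Delta)$. Replace each type $u$ by a chain of $jc(u)$
types of unit cost. The last link has the outcomes and the evasion probability of
$u$. Each earlier link has evasion probability $1$ and only uncovers the next
link. Finally, record in each type its depth, and discard the containers of depth
greater than $jB$.

An attack of cost at most $B$ in the old model becomes one of cost at most $jB$ in
the new model. Conversely, we can follow an attack in the new model by attempting
$u$ when the last link of its chain is attempted, at no more than $1/j$ times the
cost. Both translations preserve $\dam_x$, and the new model has size polynomial
in the old size, $B$, and $m$. So we may assume that
\begin{quote}
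all costs are $1$, no type can occur inside itself, and $B\ge\max(m^3,\Delta)$.
\end{quote}

Next we turn the sum of the prizes into a maximum. With each prize $p>0$ we issue
a {\em ticket}. This is an independent random variable that equals $\min(Bp,G)$
with probability $\min(p,G)/\min(Bp,G)$ and is $0$ otherwise. Tickets are a
bookkeeping device, and their values are never revealed. After scaling the prizes
and $G$, we may assume that all ticket values are at most $1$.

An {\em item\/} is a container or a ticket. From now on $N_u$ includes the ticket
of the outcome, so $|N_u|\le\Delta$. A {\em state\/} $S$ is the multiset of
accessible containers and tickets held, and $S^u$ is the random state after an
attempt on $u\in S$. Let $\val(S)$ be the expected maximum of the tickets in $S$.
An empty maximum is always $0$.

\begin{lemma}
\label{lmm:tickets}
Suppose that the tickets in $S$ come from prizes with sum $p$. Then
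$\val(S)\le\min(p,G)$. If there are at most $B$ tickets, then also
$\min(p,G)\le5\val(S)$.
\end{lemma}
\begin{proof}
Each ticket is at most $G$ and has mean at most its prize, which gives the first
claim. Write $p=p'+p''$, where $p'$ is the sum of the prizes smaller than $G/B$.
Each of their tickets is nonzero with probability $1/B$. Considering the events
that exactly one of them is nonzero gives $\val(S)\ge(1-1/B)^{B-1}p'\ge p'/3$.
The other tickets take only the values $0$ and $G$, and their probabilities of
being $G$ add up to at least $y=\min(p''/G,1)$. If there are any, then
$\val(S)\ge G(1-e^{-y})\ge\min(p'',G)/2$. Now use
$\min(p,G)\le p'+\min(p'',G)$.
\end{proof}

\section{An Upper Bound by Dynamic Programming}
\label{sec:bound}

In this section we attach to each container and each budget a random variable
that estimates the container's worth. The estimate for a state is the expected
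maximum of these variables.

\subsection{Profiles}

The {\em profile\/} of a finitely supported random variable $Y\ge0$ is
\[
F(z)=\E\max(Y,z)=z+\int_z^\infty\Pr(Y>y)\,dy,\qquad z\ge0.
\]
The profiles are exactly the nondecreasing, convex, piecewise-linear functions
that equal $z$ for large $z$. The right derivative $F'(z)$ is $\Pr(Y\le z)$.
Writing $\E[Y;A]$ for $\E[Y\mathbf{1}_A]$, we have
\begin{equation}
\label{eqn:tail}
\E[Y;Y>z]=F(z)-zF'(z).
\end{equation}
The smallest profile is $\id(z)=z$. Mixtures and pointwise maxima of profiles are
profiles, and so is $\max(F_1,\theta F_2)$ for $0\le\theta\le1$. We use four more
operations.
\begin{itemize}
\item $F_1\oplus F_2$ is the profile of $\max(Y_1,Y_2)$ for independent $Y_1,Y_2$
with profiles $F_1,F_2$. Thus $(F_1\oplus F_2)(z)=\E F_1(\max(Y_2,z))$, and
$F_1\oplus F_2\ge\max(F_1,F_2)$.
\item $F_1\wedge F_2$ is the greatest convex function below both $F_1$ and $F_2$.
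It is a profile, since it lies above $\id$ and above the constant
$\min(F_1(0),F_2(0))$.
\item $(\lambda*F)(z)=\lambda F(z/\lambda)$ is the profile of $\lambda Y$, for
$\lambda>0$.
\item For a container $u$ and a family $F=(F_v)$ of profiles indexed by items,
$\Gamma_uF=\E\bigoplus_{v\in N_u}F_v$. The expectation is over the outcome of
$u$, and an empty $\oplus$ is $\id$.
\end{itemize}
All of these operations are monotone, and $\lambda*$ commutes with the others.

\subsection{Two Auxiliary Problems}

Put $\alpha=1-1/B$, so that $1/4\le\alpha^B\le1/e$. For an attack $\pi$ that
starts from a state $S$, let $T$ be its number of attempts and let $X$ be the
largest ticket that it holds at the end. For an integer $b$ define
\[
O_{S,b}(z)=\max_\pi\E\left[\sigma(\pi)\alpha^T\max(X,z)\right],
\]
where $\pi$ ranges over the attacks that make at most $\max(b,0)$ attempts.

A {\em scale\/} is a pair $\kappa=(k,\delta)$ of integers with $1\le k\le B^3$ and
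$1\le\delta\le B$. Given a scale, we write
\[
\beta=\alpha^k,\qquad M_\kappa=k\beta^{-\delta}.
\]
In the second problem the attacker labels each attempt {\em early\/} or
{\em late\/} when making it. No early attempt may follow a late one. There may be
at most $b$ attempts in all, and at most $\max(b-\delta,0)$ late ones. If $T_1$ and
$T_2$ count the early and the late attempts, define for $b\ge1$
\[
O^\kappa_{S,b}(z)=\max_\pi\E\left[\sigma(\pi)\beta^{T_1}\alpha^{T_2}\max(X,z)\right].
\]
Both functions are maxima of finitely many nondecreasing, convex,
piecewise-linear functions, and both equal $z$ for $z\ge1$. Hence they are
profiles. We write $O_{v,b}$ when $S=\{v\}$, and $O_b$ for the family
$(O_{v,b})_v$, and similarly for other families.

The next lemma is the bound of~\cite{whittle,brown-smith} in our setting. We
include its short proof.

\begin{lemma}
\label{lmm:whittle}
$O_{S,b}\le\bigoplus_{v\in S}O_{v,b}$ and
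$O^\kappa_{S,b}\le\bigoplus_{v\in S}O^\kappa_{v,b}$.
\end{lemma}
\begin{proof}
Fix one of the two problems. Call an item $v\in S$, together with everything found
inside it, a {\em part}. An attack that obeys the rules also obeys them within
each part. At any moment let $F_v$ be the optimal value of the problem on the part
of $v$ alone, continued from the history of that part, with only future factors
counted. This is a profile. Fix $z$ and put $J=(\bigoplus_vF_v)(z)$.

Suppose that the next attempt is in the part of $v$, contributes the factor
$\theta$, and changes $F_v$ into the random profile $\tilde F_v$. By optimality,
$F_v\ge\theta\,\E\tilde F_v$ pointwise. The other profiles do not change, so the
formula for $\oplus$ gives $J\ge\theta\,\E\tilde J$. Thus $J$ times the product of
the factors so far is a supermartingale. Moreover, each $F_v$ is at least the
profile of the largest ticket in its part, so $J\ge\E\max(X,z)$ when the attack
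stops.
\end{proof}

\begin{lemma}
\label{lmm:true}
For every container $u$, every $b\ge1$, and every scale $\kappa$,
\begin{enumerate}
\item[(a)] $O_{u,b}\le\max(\id,\sigma(u)\Gamma_uO_{b-1})\le\Gamma_uO_b$;
\item[(b)] $O^\kappa_{u,b}\le\max(O_{u,b-\delta},\,\beta\sigma(u)\Gamma_uO^\kappa_b)$;
\item[(c)] $O^\kappa_{u,b}\le O_{u,b}\le M_\kappa*O^\kappa_{u,b}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), an attack either stops at once or attempts $u$, after which
Lemma~\ref{lmm:whittle} applies to $N_u$. For (b), an attack either makes no early
attempt or begins with an early attempt on $u$, and the same lemma applies. The
first inequality of (c) holds because $\beta\le\alpha$.

For the second, take an optimal attack for $O_{u,b}(z)$ and label its first
$\delta$ attempts early. Let $\Theta_0=\sigma(\pi)\alpha^T$ and
$\Theta=\sigma(\pi)\beta^{T_1}\alpha^{T_2}$. Then $M_\kappa\Theta\ge k\Theta_0$ and
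$1-\Theta\le1-\Theta_0^k\le k(1-\Theta_0)$. Using the first fact when $X>z$ and the
second when $X\le z$, we get
\[
\Theta\max(M_\kappa X,z)-z\ge k\bigl(\Theta_0\max(X,z)-z\bigr).
\]
Taking expectations,
$(M_\kappa*O^\kappa_{u,b})(z)-z\ge k(O_{u,b}(z)-z)\ge O_{u,b}(z)-z$.
\end{proof}

\subsection{The Recursion}
\label{sec:recursion}

We now turn the inequalities of Lemma~\ref{lmm:true} into definitions. To keep the
descriptions short, we round. Let $R$ be the number of pairs $(u,b)$, where $u$ is
a type and $1\le b\le B$. Put $\xi=1/(4R)$, and let $\nu$ be an integer to be
chosen below. Our {\em grid\/} consists of $0$ and the numbers $(1+\xi)^{-i}$,
$i\ge0$, down to the first one that is less than $2^{-\nu}$.

Given the profile $F$ of a variable in $[0,1]$, round the variable down to the
grid, and then round each tail probability down to a multiple of $2^{-\nu}$. Let
$\rd{F}$ be the resulting profile. The first step gives a variable $Y'$ with
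$Y'\le Y\le(1+\xi)Y'+2^{-\nu}$, and the second lowers the profile by at most
$2^{-\nu}$. Hence
\begin{equation}
\label{eqn:round}
\rd{F}\le F\le(1+\xi)*\rd{F}+3\cdot2^{-\nu}.
\end{equation}

For a ticket $v$, let $D_{v,b}$ and $W^\kappa_{v,b}$ be its profile, for all $b$
and $\kappa$. For a container $u$, let $D_{u,b}=\id$ if $b\le0$. Process the $R$
pairs $(u,b)$ by increasing $b$, and for each $b$ from the inner types outward.
Define
\begin{align}
V^\kappa_{u,b}&=\max\bigl(D_{u,b-\delta},\ \beta\sigma(u)\rd{\Gamma_uW^\kappa_b}\bigr),
\label{eqn:V}\\
D_{u,b}&=\Bigl\lfloor\,\Gamma_uD_b\ \wedge\ \max(\id,\sigma(u)\Gamma_uD_{b-1})\ \wedge\
\bigwedge_\kappa M_\kappa*V^\kappa_{u,b}\Bigr\rfloor,
\label{eqn:D}\\
W^\kappa_{u,b}&=\max\bigl(D_{u,b-\delta},\ D_{u,b}\wedge V^\kappa_{u,b}\bigr).
\label{eqn:W}
\end{align}
By induction every $D$ and $W$ is the profile of a variable in $[0,1]$, so the
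roundings are defined. Note that the scales interact: $D$ is bounded by every
scale, and it in turn caps every scale. For a state $S$ put
\[
\Psi_b(S)=\Bigl(\bigoplus_{v\in S}D_{v,b}\Bigr)(0),\qquad
\Psi^\kappa_b(S)=\Bigl(\bigoplus_{v\in S}W^\kappa_{v,b}\Bigr)(0).
\]
For $b\le0$ we have $\Psi_b(S)=\val(S)$.

\begin{lemma}
\label{lmm:local}
For every container $u$, state $S$, scale $\kappa$, and $1\le b\le B$,
\begin{enumerate}
\item[(a)] $D_{u,b-\delta}\le\Gamma_uD_{b-\delta}$ and
$D_{u,b}(0)\le\sigma(u)(\Gamma_uD_{b-1})(0)$;
\item[(b)] $D_{u,b-\delta}\le W^\kappa_{u,b}\le
\max(D_{u,b-\delta},\,\beta\sigma(u)\Gamma_uW^\kappa_b)$;
\item[(c)] $\Psi_b(S)/M_\kappa\le\Psi^\kappa_b(S)\le\Psi_b(S)+\Psi_{b-\delta}(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the definitions and $\rd{F}\le F$. The convex
function $M_\kappa^{-1}*D_{u,b}$ lies below $D_{u,b}$, and by~(\ref{eqn:D}) it lies
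below $V^\kappa_{u,b}$. So it lies below $W^\kappa_{u,b}$. Also
$W^\kappa_{u,b}\le D_{u,b}\oplus D_{u,b-\delta}$ by~(\ref{eqn:W}). Both facts are
trivial for tickets. Combining them over $S$, and bounding a maximum of two
nonnegative variables by their sum, gives (c).
\end{proof}

\begin{lemma}
\label{lmm:upper}
For a suitable $\nu$, all of these profiles can be computed in time polynomial in
the size of the model and $B$, and $\OPT(B)\le80\,\Psi_B(S_0)$.
\end{lemma}
\begin{proof}
Let $M=\max_\kappa M_\kappa\le B^34^{B^3}$. For $0\le i\le R$ put
$\lambda_i=(1+\xi)^{2i}\le2$ and $e_i=(13\Delta M)^i2^{-\nu}$. We claim that the
$i$th pair $(u,b)$ satisfies, for all $\kappa$,
\begin{equation}
\label{eqn:cover}
O_{u,b}\le\lambda_i*D_{u,b}+e_i,\qquad
O^\kappa_{u,b}\le\lambda_i*W^\kappa_{u,b}+e_i.
\end{equation}
For tickets, and for $b\le0$, the computed profiles equal the true ones. Additive
errors add up under $\oplus$, so $\Gamma_u$ multiplies them by at most $\Delta$.
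They are multiplied by $\lambda$ under $\lambda*$. They do not grow under $\max$.
Nor do they grow under $\wedge$, because a true profile minus a constant is convex.

Assume the claim for the earlier pairs, and let $\lambda=(1+\xi)\lambda_{i-1}$. By
Lemma~\ref{lmm:true}(b) and~(\ref{eqn:round}),
\begin{equation}
\label{eqn:coverV}
O^\kappa_{u,b}\le\lambda*V^\kappa_{u,b}+\Delta e_{i-1}+6\cdot2^{-\nu}
\le\lambda*V^\kappa_{u,b}+7\Delta e_{i-1}.
\end{equation}
By Lemma~\ref{lmm:true}(a) and (c), it follows that
$O_{u,b}\le\lambda*F+7\Delta Me_{i-1}$ for every term $F$ inside the brackets
in~(\ref{eqn:D}). One more use of~(\ref{eqn:round}) gives the first half
of~(\ref{eqn:cover}). That half, the inequality $O^\kappa_{u,b}\le O_{u,b}$,
and~(\ref{eqn:coverV}) give the second half.

By Lemma~\ref{lmm:whittle}, we now have $O_{S_0,B}(0)\le2\Psi_B(S_0)+\Delta e_R$.
Let $\omega$ be the least positive number among the outcome probabilities, the
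evasion probabilities, and the means of the tickets. Then $O_{S_0,B}(0)$ is either
$0$ or at least $\omega^{2B+1}/4$. Choose the least $\nu$ with
$\Delta e_R\le\omega^{2B+1}/8$; it is polynomially bounded. Then
$O_{S_0,B}(0)\le4\Psi_B(S_0)$. Lemma~\ref{lmm:tickets} and $\alpha^B\ge1/4$ give
$\OPT(B)\le20\,O_{S_0,B}(0)$, which proves the bound.

Rounded profiles and the profiles of tickets have polynomially many breakpoints, of
polynomial bit length. Each $V$ and $W$ arises from rounded profiles by a bounded
number of operations, so it has polynomial size too. Finally, $\oplus$ multiplies
distribution functions, $\wedge$ is a lower convex hull, and there are $B^4$ scales.
\end{proof}

\section{Choosing the Next Container}
\label{sec:growth}

In this section we show that if $\Psi^\kappa_b(S)$ is much larger than
$\Psi_{b-\delta}(S)$, then one attempt increases its expectation by almost the
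factor $1/(\beta\sigma(u))$. The container to attempt is the one whose two profiles
stay apart the longest.

\begin{lemma}[Growth]
\label{lmm:growth}
Let $1\le b\le B$, $w=\Psi^\kappa_b(S)$, and $a=\Psi_{b-\delta}(S)$. If $5a<\eta w$,
then we can find in polynomial time a container $u\in S$ such that
\[
(\beta\sigma(u))^{1-\eta}\;\E\,\Psi^\kappa_b(S^u)\ge w.
\]
\end{lemma}
\begin{proof}
Write $D_v=D_{v,b-\delta}$ and $W_v=W^\kappa_{v,b}$. For $v\in S$ let $A_v$ and $Y_v$
be independent variables with these profiles, so that $a=\E\max_vA_v$ and
$w=\E\max_vY_v$. Define
\[
g_v=\min\{z\ge2a: W_v(z)=D_v(z)\}.
\]
Let $u$ maximize $g_v$, and put $g=g_u$.

We first bound the tails above $g$. By Markov's inequality, all the $A_v$ are at
most $2a$ with probability at least $1/2$. The events that $A_v$ alone exceeds $2a$
are disjoint, so independence gives $a\ge\frac12\sum_v\E[A_v;A_v>2a]$. The
nonnegative function $W_v-D_v$ vanishes at $g_v$, so $W_v'(g_v)\ge D_v'(g_v)$.
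By~(\ref{eqn:tail}), $\E[Y_v;Y_v>g_v]\le\E[A_v;A_v>g_v]$. Since $2a\le g_v\le g$, we
obtain
\begin{equation}
\label{eqn:tails}
\sum_{v\in S}\E[Y_v;Y_v>g]\le2a.
\end{equation}
In particular $w\le g+2a$, and so $g>2a$. Hence $W_u>D_u$ on the nonempty interval
$[2a,g)$, and $u$ is a container.

Let $F=\Gamma_uW$ and $\theta=\beta\sigma(u)$. By Lemma~\ref{lmm:local}(a) and (b),
we have $D_u\le\Gamma_uD\le F$ and $W_u\le\max(D_u,\theta F)$. So $W_u\le F$
everywhere. Call $z$ {\em bad\/} if $W_u(z)>\theta F(z)$. At a bad point,
$W_u(z)=D_u(z)\le z+a$. No point of $[2a,g)$ is bad, and by continuity neither is
$g$.

Let $Z=\max_{v\ne u}Y_v$. Then $w=\E W_u(Z)$ and $\E\Psi^\kappa_b(S^u)=\E F(Z)$.
By~(\ref{eqn:tails}),
\[
\E[W_u(Z);Z\mbox{ bad}]\le a+\E[Z;Z<2a]+\E[Z;Z>g]\le5a<\eta w.
\]
Since $F\ge W_u$ at the bad points and $F\ge W_u/\theta$ at the others,
\[
\E F(Z)\ge w\bigl(\eta+(1-\eta)/\theta\bigr)\ge w\,\theta^{-(1-\eta)},
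\]
where the last step is the weighted inequality of arithmetic and geometric means.
\end{proof}

\section{Cyber Attacks with a Slightly Larger Budget}
\label{sec:attack}

\subsection{The Attack}

The attacker keeps a {\em nominal budget\/} $b$, initially $B$, and counts the
attempts $t$ made so far. The {\em slack\/} is
\[
s=\eta B+(B-b)-\rho t,\qquad\mbox{where }\rho=1-10\eta.
\]
The less slack there is, the more heavily the attacker discounts. For $0<s\le2B$ put
\[
H(s)=10m^3B\ln^2\frac{mB}{s},\qquad
\mu(s)=-H'(s)=20m^3\,\frac{B}{s}\,\ln\frac{mB}{s}.
\]
While $b\ge1$, the attacker runs one of the following two phases, according to the
current slack $s$.

\medskip\noindent
{\em Long phase\/} ($s\ge m^2$). Let $\delta=\lfloor s/m^2\rfloor$, choose an integer
$k$ with
\[
(1-4\eta)\mu(s)\le k\le(1-3\eta)\mu(s),
\]
and fix $\kappa=(k,\delta)$ for the phase. Repeat the following, where $S$ is the
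current state.
\begin{enumerate}
\item If $5\Psi_{b-\delta}(S)\ge\eta\Psi^\kappa_b(S)$, replace $b$ by $b-\delta$ and
end the phase.
\item Otherwise, if the phase has made $m\delta$ attempts, end it with $b$ unchanged.
\item Otherwise, attempt the container given by Lemma~\ref{lmm:growth}.
\end{enumerate}

\noindent
{\em Short phase\/} ($s<m^2$). If $S$ is not empty, take an item $v\in S$ with the
largest $D_{v,b}(0)$, and attempt it if it is a container. In every case, replace
$b$ by $b-1$.

\medskip
Each phase makes an attempt or lowers $b$. We first check that the attack is well
defined and affordable.

\begin{lemma}
\label{lmm:cost}
Before and after each phase we have $(1-\eta)m^2\le s\le2B$. Each long phase uses a
valid scale, and the attack makes at most $(1+\epsilon)B$ attempts.
\end{lemma}
\begin{proof}
Initially $s=\eta B\ge m^2$. A long phase makes at most $m\delta\le\eta s$ attempts,
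and a short phase increases $s$. This gives the lower bound. In particular
$\eta s\ge1$, so a phase of either kind makes at most $\eta s$ attempts and increases
$s$ by at most $\eta s$. At the start of a phase $b\ge1$, so
$\rho t+s\le(1+\eta)B$. At its end, therefore, the slack is at most
$(1+\eta)^2B\le2B$, and the total number of attempts is at most
\[
\frac{1+\eta}{1-10\eta}\,B\le(1+22\eta)B\le(1+\epsilon)B.
\]
In a long phase, the interval for $k$ has length $\eta\mu(s)\ge2$. So $k$ exists, and
it can be found from an approximation of the logarithm. Also
$1\le k\le\mu(m^2)\le20mB\ln B\le B^3$ and $1\le\delta\le B$.
\end{proof}

Let $\sigma_t$ be the product of the evasion probabilities of the first $t$ attempts.
We measure progress by the potential
\[
\Phi=\sigma_t^{1-\eta}\,\alpha^{H(s)}\,\Psi_b(S).
\]

\begin{lemma}
\label{lmm:phase}
Given the history before a phase, the expected value of $\Phi$ after the phase is at
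least its value before the phase.
\end{lemma}
\begin{proof}
Let $S,b,s,t$ be the values before the phase, and let $S',b',s',t'$ be the values
after it.

{\em Short phase.} If $S$ is empty, then $\Phi=0$. Otherwise
$\Psi_b(S)\le|S|\,D_{v,b}(0)$, where $|S|\le\Delta(1+2B)\le3B^2$. If $v$ is a ticket,
then $\Psi_{b-1}(S)\ge D_{v,b}(0)$. If $v$ is a container, then
Lemma~\ref{lmm:local}(a) gives
$\sigma(v)^{1-\eta}\,\E\Psi_{b-1}(S^v)\ge D_{v,b}(0)$. In both cases the slack grows
by at least $10\eta$. Since $\mu$ is decreasing and $B\ge4m^2$,
\[
H(s)-H(s')\ge10\eta\,\mu(2m^2)=100B\ln\frac{B}{2m}\ge50B\ln B.
\]
So $\alpha^{H}$ grows by a factor of at least $B^{50}\ge3B^2$, as required.

{\em Long phase.} Let $\tau=t'-t$. By Lemma~\ref{lmm:growth}, the product of
$\Psi^\kappa_b$ and the factors $(\beta\sigma(u))^{1-\eta}$ of the attempts made in
the phase is a submartingale. As $\tau$ is bounded, Lemma~\ref{lmm:local}(c) gives
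\begin{equation}
\label{eqn:sub}
\E\left[\sigma_{t'}^{1-\eta}\beta^{(1-\eta)\tau}\Psi^\kappa_b(S')\right]
\ge\sigma_t^{1-\eta}\Psi^\kappa_b(S)\ge\sigma_t^{1-\eta}\Psi_b(S)/M_\kappa.
\end{equation}
However the phase ends, we have $\Psi_{b'}(S')\ge\Psi^\kappa_b(S')/(5m)$. In step~1
this is the stopping condition. In step~2 that condition fails, and
Lemma~\ref{lmm:local}(c) gives $\Psi_b(S')\ge(1-\eta/5)\Psi^\kappa_b(S')$.

In view of~(\ref{eqn:sub}), it is enough to prove that on every run
$\alpha^{H(s')}\ge5mM_\kappa\beta^{(1-\eta)\tau}\alpha^{H(s)}$. This is the same as
\begin{equation}
\label{eqn:goal}
\alpha^{-Q}\ge5mk,\qquad\mbox{where }Q=H(s)-H(s')+(1-\eta)k\tau-k\delta.
\end{equation}
Write $\mu=\mu(s)$. On $(0,2B]$ the function $\mu(x)$ decreases and $x^2\mu(x)$
increases. Therefore
\[
(1-2\eta)\mu\le\mu(x)\le(1+3\eta)\mu\qquad\mbox{whenever }|x-s|\le\eta s.
\]
Both $\delta$ and $\tau$ are at most $\eta s$. We also have
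$(1+3\eta)\rho\le1-7\eta$ and $(1-\eta)k\ge(1-5\eta)\mu$. If the phase ends in
step~1, then $s'=s+\delta-\rho\tau$, and
\[
Q\ge(1-2\eta)\mu\delta-(1-7\eta)\mu\tau+(1-5\eta)\mu\tau-(1-3\eta)\mu\delta
\ge\eta\mu\delta.
\]
If it ends in step~2, then $\tau=m\delta$ and $s'=s-\rho\tau$, and
$Q\ge2\eta\mu\tau-\mu\delta=\mu\delta$. So $Q\ge\eta\mu\delta$ in both cases.

Let $y=mB/s\ge m/2\ge11$. Since $\delta\ge s/(2m^2)$, we get $Q\ge10B\ln y$, and so
$\alpha^{-Q}\ge y^{10}$. On the other hand,
$5mk\le5m\mu=100m^3y\ln y\le800y^5\le y^{10}$. This proves~(\ref{eqn:goal}).
\end{proof}

There are $O(B)$ phases, and each takes polynomial time. Initially
\[
\Phi=\alpha^{H(\eta B)}\Psi_B(S_0)\ge4^{-40m^3\ln^2m}\,\Psi_B(S_0).
\]
At the end $b\le0$, so $\Phi=\sigma(\pi)^{1-\eta}\val(S)$. By
Lemma~\ref{lmm:tickets}, its expectation is at most
$\dam_{1-\eta}(\pi)\le\dam_{1-\epsilon}(\pi)$. Put $U=80\,\Psi_B(S_0)$. Combining
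Lemmas~\ref{lmm:upper}, \ref{lmm:cost}, and~\ref{lmm:phase}, and undoing the
reduction of Section~\ref{sec:standard}, we arrive at our main result.

\begin{theorem}
\label{thm:main}
Let $\mathcal{M}$ be a partially known model with integer costs and integer budget
$B$. Let $0<\epsilon\le1$, $m=\lceil22/\epsilon\rceil$, and
$C(\epsilon)=80\cdot4^{40m^3\ln^2m}$. A deterministic algorithm, running in time
polynomial in the size of $\mathcal{M}$, $B$, and $1/\epsilon$, computes a number
$U$ and carries out an attack $\pi$ of cost at most $(1+\epsilon)B$ such that
\[
\OPT(B)\ \le\ U\ \le\ C(\epsilon)\,\dam_{1-\epsilon}(\pi).
\]
In particular, if there is no detection, then the expected damage of $\pi$ is at
least $\OPT(B)/C(\epsilon)$.
\end{theorem}

{\sc Remarks:} (i) There is no additive error, so the theorem remains meaningful when
the probability of a successful attack is exponentially small. (ii) Without detection
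we have $\OPT(B)\le U\le C(\epsilon)\OPT((1+\epsilon)B)$. Thus a defender can compute
a bound on the risk from every attacker with budget $B$. Up to the factor
$C(\epsilon)$, that bound is attained by an efficient attacker with a slightly larger
budget.

\subsection{Explicit Trees and Rational Costs}

Suppose that no attack can make more than $n$ attempts. This holds when the
containers are the non-root vertices of a given tree on $n+1$ vertices, as
in~\cite{agk}, and each can be attempted once. Their prizes, their costs (seen when
they become accessible), and the lock-outs may be random.

Let $h=\epsilon B/(3n)$. Replace each cost $c(u)$ by $\lfloor c(u)/h\rfloor+1$, and
replace the budget by $B'=\lfloor B/h\rfloor+n=O(n/\epsilon)$. Every attack of old
cost at most $B$ has new cost at most $B'$. An attack of new cost at most
$(1+\epsilon/3)B'$ has old cost at most $(1+\epsilon/3)^2B\le(1+\epsilon)B$.
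Applying Theorem~\ref{thm:main} with $\epsilon/3$ gives the following.

\begin{corollary}
\label{cor:tree}
If no attack can make more than $n$ attempts, for a given $n$, then
Theorem~\ref{thm:main} holds for rational costs and budget, with the factor
$C(\epsilon/3)$, in time polynomial in the size of $\mathcal{M}$, $n$, and
$1/\epsilon$.
\end{corollary}

\subsection{Almost All of the Optimum}

Suppose that there is no detection. We attack in rounds. If a total prize $p<G$ has
been collected so far, we apply Theorem~\ref{thm:main} with $\epsilon=1$ to the
{\em residual model}. Its outermost containers are those now accessible, its budget
is $B$, and its threshold is $G-p$. If $p\ge G$, we stop.

Imagine that all outcomes are drawn in advance, and let $\pi^*$ be an optimal attack
in the original model. In the residual model one can imitate $\pi^*$ within the budget
$B$, by reading off the outcomes that are already known. The imitation does damage at
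least $\min(p(\pi^*),G)-\min(p,G)$, and this difference is at most $0$ if $p\ge G$.
Hence the expected optimum of the residual model is at least the gap
$\OPT(B)-\E\min(p,G)$. After the round, the gap is therefore at most $1-1/C(1)$ times
what it was. Each round costs at most $2B$, and $\lceil C(1)\ln(1/\zeta)\rceil$ rounds
give the following.

\begin{corollary}
\label{cor:boost}
Let $\mathcal{M}$ have integer costs, an integer budget, and no detection, and let
$0<\zeta\le1/2$. An attack of cost $O(B\log(1/\zeta))$ and expected damage at least
$(1-\zeta)\OPT(B)$ can be carried out in time polynomial in the size of $\mathcal{M}$,
$B$, and $\log(1/\zeta)$. The implied constant is absolute.
\end{corollary}

\section{Summary and Conclusions}
\label{sec:summary}

We extended the layered-security model of~\cite{agk} to an attacker who discovers the
system while attacking it, and who may be locked out or detected. Under the
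assumptions of Section~\ref{sec:model}, an efficient attacker with slightly more budget
and slightly lower detection rates comes within a constant factor of the best possible
attacker. Adding hidden layers can make the probability of a successful attack very
small. In this sense, however, it does not make a good attack hard to plan, and the
defender can bound the remaining risk by the same computation.

Several questions remain.
\begin{enumerate}
\item With budget $(1+\epsilon)B$, can $C(\epsilon)$ be made polynomial in
$1/\epsilon$? Can it be made $1+\epsilon$ if the running time may depend arbitrarily
on $\epsilon$?
\item Does Theorem~\ref{thm:main} hold without lowering the detection rates?
\item Can one approximate the probability that the total prize reaches $G$ when
several targets must be acquired together?
\item Does a similar result hold when, as in~\cite{acll}, an attempt has an unknown
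cost and cannot be interrupted?
\item Can the bound $U$ guide the defender's placement of costs and prizes, a problem
studied for fully known systems in~\cite{agk2}?
\end{enumerate}

\end{document}
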